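\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\title{How Many Coalitions Does a Market Need?\\ The Informational Burden of the Core with Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract.} How many coalitions must be known for the core of a large economy to be recognized? Liu (2018) showed that the answer is $2k+1$, for $k\ge3$, in Shapley's $k$-fold replica economy, which has two types, two goods and one homothetic utility function. We allow $T$ types and $L$ goods. Preferences are smooth and satisfy a boundary condition and a condition on demand at high wealth, but they may be heterogeneous and nonhomothetic. If $L\ge T$, we determine the minimum exactly for almost all endowments and all large $k$. With a unique equilibrium it is $T(k-1)+2^T-1$, and the indispensable type imbalances are indexed by the facets of a Voronoi cell. If $L<T$, the minimum is $Tk+O((\log k)^{1+\varepsilon})$ for almost all endowments. With $C^3$ utilities and heterogeneous income effects, its excess over $Tk$ is then at least of order $\log\log k$. Without smoothness, linear growth can fail: for every $T\ge3$, some $T$-type version of Shapley's economy requires at least a constant times $(k/\log k)^{T-1}$ coalitions.
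\end{quote}

\tableofcontents

\begin{flushright}\small
``Contract with more or less perfect competition is less or more indeterminate.''\\
---F. Y. Edgeworth, \emph{Mathematical Psychics} (1881)
\end{flushright}

\section{Introduction}

In a large market, most groups that could trade on their own are never examined by anyone. The core nevertheless demands that none of them can gain. It is natural to ask how much of this demand is redundant, and so how little the participants could know while still being able to object to every unstable outcome.

Liu (2018) makes the question precise. She counts the feasibility information about one coalition as one premise. The \emph{minimum informational burden} $\mu$ is the size of a smallest family of coalitions that contains a blocker of every feasible allocation outside the core. In the two-type economy of Shapley (1975) she proves that $\mu=2k+1$ for $k\ge3$, about one premise per agent. She leaves open whether more general economies behave in the same way. Her proof uses a common homothetic utility function, which makes utility transferable. It also uses the restriction to two types, which makes the core an interval.

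This paper removes both restrictions. For smooth economies, under assumptions A1--A3 below, the burden splits into two parts. The first pays for efficiency and equal treatment. For almost all endowments and large $k$, it is exactly $T(k-1)+1$. The second pays for the division of the gains from trade among types, and it is governed by the geometry of a lattice. If $L\ge T$, it is eventually constant for almost all endowments. When equilibrium is also unique,
\[
\mu(E_k)=T(k-1)+2^T-1\qquad\text{for all large }k.
\]
For $T=2,3,4$ this reads $2k+1$, $3k+4$ and $4k+11$. If $L<T$, the second part is at most polylogarithmic for almost all endowments. With $C^3$ utilities and heterogeneous income effects it is unbounded, and its order is typically $\log\log k$. These results form Theorem~\ref{th:main}.

Theorem~\ref{th:kink} treats Shapley's economy with $T$ types and no smoothness. It gives an exact formula for every $k\ge3$, of which Liu's is the case $T=2$. It also shows that the worst-case burden is $k^{T-1}$ up to logarithmic factors. One premise per agent is thus a generic property of smooth markets, but convexity alone does not deliver it.

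Two qualifications apply. Theorem~\ref{th:main} holds for $k$ beyond a threshold that depends on the economy. Moreover, the coalitions used to attain its bounds are large. Each agent holds at most two premises, but these do not concern small groups, as most of Liu's do.

Section~2 describes the model. Section~3 studies equal treatment, and Section~4 states the theorems. The Appendix contains the proofs.

\subsection{Contribution and Related Literature}

\paragraph{The informational burden of the core.} The closest work is Liu (2018), and we know of no other determination of $\mu$ for replica exchange economies. From her paper we take the definition of $\mu$, the separation of balanced from unbalanced coalitions, and the dimension count that bounds the number of balanced ones. The idea of saving a coalition by merging two members of a cycle is also hers. The additions here are a construction that works without transferable utility and an analysis of the unbalanced coalitions for many types.

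\paragraph{Core convergence and restricted blocking.} Blocking by a coalition that omits few agents goes back to Edgeworth (1881), and second-order estimates for blocking are classical in work on rates of core convergence (Debreu, 1975; see also Aumann, 1979, and Cheng, 1981). Mas-Colell (1979) and Barman and Echenique (2023) bound the \emph{size} of the coalitions needed for approximate equilibrium. We count the coalitions needed for the exact core. For games with transferable utility, short descriptions of solutions are studied by Granot, Granot and Zhu (1998) and by Grabisch and Tiwary (2026).

\paragraph{Geometry of numbers.} The parity argument behind the number $2^T-2$ is due to Minkowski and Voronoi (see Voronoi, 1908, and Conway and Sloane, 1999). For $L<T$ we use Khinchin's flatness theorem, together with Borel--Cantelli arguments of the kind standard in metric Diophantine approximation.

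\section{Exchange Economies and the Core: An Overview}

\subsection{Replicas and informational coverings}

An economy $E$ has $T\ge2$ types and $L\ge2$ goods. Type $t$ has utility $u_t:\R^L_+\to\R$ and endowment $e_t\in\R^L_+\setminus\{0\}$, and $\omega=\sum_te_t\gg0$. The replica $E_k$ has the set of agents $N_k=\{(t,r):1\le t\le T,\ 1\le r\le k\}$. We write $y(S)=\sum_{i\in S}y_i$, and $|y|$ for the Euclidean norm.

An allocation $x$ is \emph{feasible} if $x(N_k)\le k\omega$. A coalition $S$ \emph{blocks} $x$ if some $y$ with $y(S)\le e(S)$ makes all its members weakly better off and one strictly better off. The \emph{core} is the set of feasible allocations that no coalition blocks.

\begin{definition}[Liu, 2018]
An \emph{informational covering} of $E_k$ is a family of coalitions that contains a blocker of every feasible allocation outside the core. Its least possible cardinality is $\mu(E_k)$.
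\end{definition}

The \emph{profile} $\nu\in\Z^T$ of a coalition lists its number of agents of each type. Its \emph{class} is the image of $-\nu$ in the lattice $\Lambda=\Z^T/\Z\one$. Coalitions of class $0$ are \emph{balanced}. We represent each $a\in\Lambda$ by the vector with $\min_ta_t=0$ and put $\|a\|=\max_ta_t$. For $0<\|a\|\le k$, fix a coalition $N_k(a)$ that omits exactly $a_t$ agents of each type $t$.

\subsection{Smooth preferences}

Let $\Delta$ be the closed price simplex. Except in Theorem~\ref{th:kink}, every type satisfies the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] $u_t$ is continuous and quasiconcave. On $\R^L_{++}$ it is $C^2$, with $Du_t\gg0$ and $D^2u_t$ negative definite on the orthogonal complement of $Du_t$.
\item[\textbf{A2.}] For $p\in\Delta$ and $w>0$, no boundary bundle maximizes $u_t$ subject to $p\cdot y\le w$.
\item[\textbf{A3.}] If $y^j$ is demanded at $p^j\in\Delta$, $|y^j|\to\infty$ and $\inf_j p^j\cdot y^j/|y^j|>0$, then every coordinate of $y^j$ tends to infinity.
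\end{itemize}
Cobb--Douglas and CES utilities satisfy A1--A3. So does every sum $\sum_l\varphi_l(y_l)$ of continuous functions that are $C^2$ on $(0,\infty)$ with $\varphi_l''<0$, $\varphi_l'(0+)=\infty$ and $\varphi_l'(\infty)=0$. Indeed, if one coordinate stays bounded, the price of each good whose consumption diverges tends to zero. ``Almost all endowments'' refers to Lebesgue measure on $\R^{TL}_{++}$, with utilities held fixed.

Write $f_t(p,w)$ for demand, $\gamma_t=\partial f_t/\partial w$ for the income effect and $\Sigma_t$ for the Slutsky matrix. A Pareto optimum $x$ has a unique supporting price $p\in\Delta$, and $p\gg0$. Its \emph{net trades} and \emph{transfers} are $z_i=x_i-e_i$ and $\tau_i=p\cdot z_i$.

Let $\mathcal P$ be the set of Pareto optima of $E$. We identify each of them with its replica. For $x\in\mathcal P$ define
\[
Z_xa=\sum_ta_tz_t,\qquad \tau\cdot a=\sum_ta_t\tau_t .
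\]
Both are linear on $\R^T/\R\one$, because $\sum_tz_t=0$. The equilibria are the points of $\mathcal P$ with $\tau=0$. Near an equilibrium, $\mathcal P$ is a $C^1$ manifold of dimension $T-1$. The equilibrium is \emph{regular} if $\tau:\mathcal P\to\one^\perp$ is a local diffeomorphism there.

\section{Information Requirements Underlying Equal Treatment}

\subsection{Motivation}

Consider a Pareto optimum, and remove a small set $R$ of agents. Those who remain can keep their bundles and share the residual $z(R)$, whose value is $\tau(R)$. If it is spread over many agents, its composition matters only to second order. Nonblocking by $N_k\setminus R$ therefore gives $\tau(R)\le C|z(R)|^2/k$.

Liu's argument propagates exact equalities around one cycle. Here every link carries an error of order $1/k$, and a cycle through the whole population accumulates errors that need not vanish. We use many shorter cycles and join them by a cycle of larger sets.

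\subsection{Chains of balanced sets}

The $r$th \emph{row} is $H_r=\{(t,r):1\le t\le T\}$. For disjoint sets $A,B$ of row indices with $|A|=|B|$, let $X_t(A,B)$ consist of the type-$t$ agents in the rows $A$ and the agents of all other types in the rows $B$. This set is balanced.

Let $A_1,\dots,A_J$ be disjoint sets of row indices of equal size, with $J\ge3$, and \emph{mark} one row $r^*\in A_2$. The \emph{chain} on this list consists of the sets
\[
X_t(A_j,A_{j+1})\quad(2\le t\le T,\ 1\le j<J)\qquad\text{and}\qquad X_1(A_1,A_J)\cup H_{r^*}.
\]
Their indicator functions satisfy
\begin{equation}\label{eq:chain}
\sum_{R\in\text{chain}}1_R=\sum_r\chi_r1_{H_r},
\end{equation}
where $\chi_r=1$ on $A_1$, $\chi_{r^*}=T$, and $\chi_r=T-1$ on the other rows of the list. To check this, note that an agent of type $t\ge2$ in $A_1$ is counted once, in $X_t(A_1,A_2)$. One in $A_j$ with $j\ge2$ is counted $T-2$ times in the sets $X_{t'}(A_{j-1},A_j)$, and once more in $X_t(A_j,A_{j+1})$ or $X_1(A_1,A_J)$. The count for type~$1$ is immediate, and $H_{r^*}$ adds one.

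For $k\ge81$ put $g=\lfloor k^{1/4}\rfloor$. Split the rows into $g$ blocks whose sizes differ by at most one, and let $G_b$ be the last $g$ rows of block $b$. The family $\mathcal R_k$ consists of
\begin{itemize}
\item for each block, the \emph{inner chain} on its single rows, with its second row marked;
\item the \emph{link chain} on $G_1,\dots,G_g$, with one row of $G_2$ marked;
\item all unmarked rows.
\end{itemize}

\begin{lemma}[\textbf{A stable minimal design}]\label{lem:design}
The family $\mathcal R_k$ has $T(k-1)+1$ members and the following properties.
\begin{itemize}
\item[(a)] There are weights $\lambda_R\in[1/T,T]$ with $\sum_R\lambda_R1_R=T\,1_{N_k}$.
\item[(b)] Let $\tau\in\R^{N_k}$, let $\delta$ be its deviation from its type means, and let $D=\sum_{R\in\mathcal R_k}|\tau(R)|$. Then $\|\delta\|_\infty\le CD$ and $\|\delta\|_1\le Ck^{3/4}D$, where $C$ depends only on $T$.
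\end{itemize}
\end{lemma}

\subsection{Sufficiency and necessity}

For a set $\mathcal A$ of nonzero classes with $\|a\|\le k$, define
\[
\mathcal K_k(\mathcal A)=\{N_k\setminus R:R\in\mathcal R_k\}\cup\{N_k(a):a\in\mathcal A\}.
\]

\begin{proposition}[\textbf{Sufficiency}]\label{prop:suff}
Fix a finite set $\mathcal A=-\mathcal A\subseteq\Lambda\setminus\{0\}$ that spans $\R^T/\R\one$. For large $k$, every feasible allocation that no member of $\mathcal K_k(\mathcal A)$ blocks is the replica of some $x\in\mathcal P$ with $|\tau(x)|\le C/k$.
\end{proposition}

\begin{proposition}[\textbf{Necessity}]\label{prop:nec}
Suppose that some equilibrium $x$ has $Z_xa\ne0$ for all $a\in\Lambda\setminus\{0\}$. For $k\ge2$, every informational covering contains at least $T(k-1)+1$ balanced coalitions.
\end{proposition}

\section{Coalitional Information Burden with Many Types}

\subsection{The lattice of type imbalances}

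At an equilibrium $x$ with price $p$, the matrix $\Omega=-\sum_t\Sigma_t$ is positive definite on $p^\perp$, and $Z_x$ takes its values in $p^\perp$. Define
\[
Q_x(a)=\tfrac12\,(Z_xa)\cdot\Omega^{-1}(Z_xa).
\]
To leading order, $Q_x(a)/k$ is the cost of adjusting to the absence of the agents whom $N_k(a)$ omits. When $Z_x$ is injective, the inequalities $\theta\cdot a\le Q_x(a)$, $a\in\Lambda$, define a linear image of the Voronoi cell of $\Lambda$ for the form $Q_x$.

\begin{definition}
The economy is \emph{nondegenerate} if every equilibrium $x$ is regular, $Z_x$ is injective, and $Q_x$ has a unique minimizer up to sign on each nonzero coset of $2\Lambda$. The set of these minimizers is $\mathcal V_x$, and $\mathcal V(E)=\bigcup_x\mathcal V_x$.
\end{definition}

There are $2^{T-1}-1$ nonzero cosets, so $|\mathcal V_x|=2^T-2$. By Voronoi's criterion these vectors index the facets of the cell. Regular equilibria are isolated and $\mathcal P$ is compact, so $\mathcal V(E)$ is finite.

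For example, let $L=T$, let $e_t$ be the $t$th unit vector, and let $u_t(y)=\sum_l\sqrt{y_l}$. Then $Q_x(a)$ is proportional to $\sum_{s<t}(a_s-a_t)^2$. The set $\mathcal V(E)$ consists of the indicator vectors of the nonempty proper sets of types.

\subsection{One premise per agent}

\begin{theorem}[\textbf{The informational burden of smooth economies}]\label{th:main}
Assume A1--A3.
\begin{itemize}
\item[(i)] If $T=2$ and the endowment is not Pareto optimal, then $\mu(E_k)=2k+1$ for all large $k$.

\item[(ii)] If $L\ge T$, the economy is nondegenerate for almost all endowments. In every nondegenerate economy, for all large $k$, the family $\mathcal K_k(\mathcal V(E))$ is a minimum covering and
\[
\mu(E_k)=T(k-1)+1+|\mathcal V(E)|.
\]
For these $k$, every covering contains, for each $a\in\mathcal V(E)$, a coalition that omits exactly $a_t$ agents of each type $t$. If equilibrium is unique, then $\mu(E_k)=T(k-1)+2^T-1$.

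\item[(iii)] If $L<T$, there are measurable functions $W_k$ of the endowments such that, for almost all endowments and all large $k$,
\[
T(k-1)+1\le\mu(E_k)\le Tk+C(\log\log k+W_k).
\]
Almost everywhere, $W_k=O((\log k)^{1+\varepsilon})$ for every $\varepsilon>0$. On bounded sets of endowments, $W_k/\log\log k\to0$ in measure.

\item[(iv)] Let $L<T$, and let the utilities be $C^3$ on $\R^L_{++}$. Suppose that the vectors $\gamma_t(p,w_t)$ are not all equal, for almost every $(p,w_1,\dots,w_T)$. Then for almost all endowments and all large $k$,
\[
\mu(E_k)\ge Tk+c\log\log k.
\]
\end{itemize}
The constants $c,C>0$ and the thresholds for $k$ may depend on the economy, including its endowments. The coverings that give the upper bounds can be distributed among their members so that nobody holds more than two coalitions.
\end{theorem}

Part (ii) extends both Liu's count and her finding that almost-grand coalitions are indispensable. Parts (iii) and (iv) show that the condition $L\ge T$ marks a real change of behavior. With fewer goods than types, the net trades of many omitted agents can almost cancel, and different coalitions are needed at different scales. Under the hypotheses of (iv), the excess $\mu(E_k)-Tk$ has order exactly $\log\log k$, outside sets of endowments whose measure in any bounded region tends to zero. We do not determine how large it can be at exceptional values of $k$.

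\subsection{The burden without smoothness}

A \emph{Shapley economy with $T$ types} has $L=T$ and gives type $t$ the $t$th unit vector as endowment. All types share a continuous, strictly increasing, strictly concave and homothetic utility function. Let $v$ be its representation that is homogeneous of degree one with $v(\one)=1$. Let $F_k$ be the number of facets of the polytope
\[
\mathcal C_k=\{\alpha\in\R^T:\ \alpha\cdot\one=1,\ \ \alpha\cdot\nu\ge v(\nu)\text{ for all }\nu\in\{0,\dots,k\}^T\}.
\]

\begin{theorem}[\textbf{The informational burden of Shapley economies}]\label{th:kink}
\leavevmode
\begin{itemize}
\item[(i)] In every Shapley economy with $T$ types, $\mu(E_k)=T(k-1)+1+F_k$ for all $k\ge3$. In particular, $\mu(E_k)=O(k^{T-1})$.
\item[(ii)] For every $T\ge3$, some Shapley economy with $T$ types has $\mu(E_k)\ge c(k/\log k)^{T-1}$ for some $c>0$ and all large $k$.
\end{itemize}
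\end{theorem}

For $T=2$ the polytope is an interval, so $F_k=2$ and (i) is Liu's formula. With a third type, a single kink in the indifference surfaces can force the average agent to hold an almost linear number of premises. Whether small coalitions can do most of the work in Theorem~\ref{th:main}, as they do in Liu's economy, remains open.

\section*{Appendix: Proofs}
\addcontentsline{toc}{section}{Appendix: Proofs}

The letters $c,C$ denote positive constants that do not depend on $k$ or on the allocation. We use the following standard consequences of A1--A2 (for demand theory, see Mas-Colell, 1985).

\begin{itemize}
\item[F1.] Utility is strictly quasiconcave on $\R^L_{++}$. Demand is continuous for $p\gg0$ and $w\ge0$, and it is interior and $C^1$ for $w>0$. Near an interior demand, the expenditure function $m_t(q,u)$ has compensated demand as its gradient in $q$ and $\Sigma_t$ as its Hessian, and both are continuous. We have $\Sigma_tp=0$, and $\Sigma_t$ is negative definite on $p^\perp$. Since $p\cdot\gamma_t=1$, the map $(p,w)\mapsto\sum_tf_t(p,w_t)$ is a submersion where $p\gg0$ and $w\gg0$.

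\item[F2.] The Pareto optima are the allocations that exhaust resources and consist of demands at some $p\gg0$. (At a supporting price, some agent has positive wealth. She consumes in the interior by A2, which forces $p\gg0$.)

\item[F3.] A coalition $S$ does not block $x$ if $\sum_{i\in S}[m_i(q,u_i(x_i))-q\cdot e_i]\ge0$ for some $q\gg0$. In particular, it does not block a Pareto optimum with $\tau(S)\ge0$.

\item[F4.] For compact $Y\subset\R^L_{++}$ there is $C$ with the following property. If $y\in Y$ is demanded by type $t$ at $p\in\Delta$ and $p\cdot h>C|h|^2$, then $y+h\gg0$ and $u_t(y+h)>u_t(y)$. (The hypothesis forces $|h|<1/C$, so Taylor's theorem applies.)

\item[F5.] For $M,\varepsilon>0$, the pairs $(p,y)$ with $y$ demanded at $p\in\Delta$, $|y|\le M$ and $p\cdot y\ge\varepsilon$ form a compact set. By A1--A2 it lies in $\R^L_{++}\times\R^L_{++}$. Consequently $\mathcal P$ is compact and $p$ is continuous on it. Excess demand is unbounded near the boundary of $\Delta$, so an equilibrium exists.
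\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
The closing sets of the chains and the unmarked rows number $k$ together. The other sets number $(T-1)[(k-g)+(g-1)]$. The total is $T(k-1)+1$.

(a) Give weight $1$ to the sets of the inner chains and weight $1/T$ to those of the link chain. Each block has at least $g+2$ rows, so its first two rows lie outside $G_b$. By \eqref{eq:chain}, the marked row of an inner chain is covered with weight $T$. The marked row of the link chain is covered with weight $(T-1)+T/T=T$. Every unmarked row is covered with a weight between $1$ and $(T-1)+(T-1)/T=T-1/T$. Give that row the weight that remains.

(b) Put $h_r=\tau(H_r)$. The sum of $|h_r|$ over unmarked rows is at most $D$. The link chain involves no marked row except its own, so \eqref{eq:chain} bounds $|h_r|$ for that row by $D$. Apply \eqref{eq:chain} to each inner chain and sum over the blocks, which are disjoint. This gives $\sum_r|h_r|\le CD$.

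For $t\ge2$ we have
\[
\sum_{r\in A}\tau_{t,r}-\sum_{r\in B}\tau_{t,r}=\tau(X_t(A,B))-\sum_{r\in B}h_r .
\]
Let $o_b$ be the oscillation of $\tau_{t,\cdot}$ on block $b$. Summing absolute values along the inner chains gives $\sum_bo_b\le CD$. Summing along the link chain shows that the means of $\tau_{t,\cdot}$ on the sets $G_b$ differ by at most $CD/g$. Let $\theta_t$ be the mean on $G_1$. Then $|\tau_{t,r}-\theta_t|\le o_b+CD/g$ for $r$ in block $b$. These deviations have maximum at most $CD$ and sum at most $C(k/g)D$.

Put $\theta_1=-\sum_{t\ge2}\theta_t$. The identity $\tau_{1,r}-\theta_1=h_r-\sum_{t\ge2}(\tau_{t,r}-\theta_t)$ gives the same bounds for type~$1$. Replacing each $\theta_t$ by the type mean at most doubles both norms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Suppose first that the unblocked allocation $x$ is Pareto optimal, with price $p$ and wealths $w_i=p\cdot x_i$. All estimates below are uniform in $x$.

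\emph{Step 1: Bounds on prices and bundles.} Every agent belongs to a set $R$ of an inner chain, and such a set has $e(R)\le2\omega$. If her bundle satisfied $x_i\gg2\omega$, then $z(R)\gg0$ and $N_k\setminus R$ would block. By A3, for each $\varepsilon>0$ there is therefore $M(\varepsilon)$ such that $w_i\ge\varepsilon|x_i|$ implies $|x_i|\le M(\varepsilon)$.

Total wealth is at least $k\min_l\omega_l$, and $\sum_i|x_i|\le Ck$. For a small fixed $\varepsilon$, the agents with $w_i<\varepsilon|x_i|$ or $w_i<\varepsilon$ thus hold less than half of total wealth. Every other agent has $\varepsilon\le w_i\le|x_i|\le M(\varepsilon)$, so there are at least $ck$ of them. By F5, they consume in a fixed compact subset of $\R^L_{++}$, and $p$ lies in a fixed compact subset of $\R^L_{++}$. It follows that $w_i\ge c|x_i|$ for every agent, so all bundles are bounded.

Let $N_k\setminus R\in\mathcal K_k(\mathcal A)$, so that $|R|=O(k^{1/4})$. This coalition can keep its bundles and divide $z(R)$ equally among at least $ck/2$ of the agents just found. Since it does not block, F4 gives
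\begin{equation}\label{eq:quad}
\tau(R)\le C|z(R)|^2/k .
\end{equation}

\emph{Step 2: A self-improving estimate.} Let bars denote type means, and let $\delta$ and $D$ be as in Lemma~\ref{lem:design}. For $i$ of type $t$ we have $\delta_i=w_i-\bar w_t$. Put $\zeta_i=|x_i-f_t(p,\bar w_t)|$. The numbers $|x_i-\bar x_t|$ have maximum at most $2\|\zeta\|_\infty$ and sum at most $2\|\zeta\|_1$. Since $\sum_t\bar x_t=\omega$, a balanced set satisfies $z(R)=\sum_{i\in R}(x_i-\bar x_{t(i)})$.

The link chain has $O(g)$ sets, each of size $O(g)$. All other sets in $\mathcal R_k$ have size at most $2T$, and each agent lies in boundedly many of them. As $\zeta$ is bounded,
\[
\sum_{R\in\mathcal R_k}|z(R)|^2\le C(\|\zeta\|_1+g^3\|\zeta\|_\infty).
\]
Lemma~\ref{lem:design}(a) gives $\sum_R\lambda_R\tau(R)=0$, and hence $D\le C\sum_R\max\{\tau(R),0\}$. With \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:boot}
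D\le C\bigl(k^{-1}\|\zeta\|_1+k^{-1/4}\|\zeta\|_\infty\bigr).
\end{equation}

\emph{Step 3: Equal treatment.} Inequality \eqref{eq:boot} first gives $D\le C$. Lemma~\ref{lem:design}(b) then gives $\|\delta\|_1/k\to0$. Demand is uniformly continuous on the compact range of prices and wealths, so $\|\zeta\|_1/k\to0$. A second use of \eqref{eq:boot} gives $D\to0$, and so $\|\delta\|_\infty\to0$.

For $a\in\mathcal A$, inequality \eqref{eq:quad} gives $\bar\tau\cdot a\le C/k+C\|\delta\|_\infty$. Since $\mathcal A$ is symmetric and spans,
\[
|\bar\tau|\le C/k+C\|\delta\|_\infty .
\]
Thus $w_i=p\cdot e_i+o(1)$ is bounded away from zero. Demand is Lipschitz on this range, so $\zeta_i\le C|\delta_i|$. Now \eqref{eq:boot} and Lemma~\ref{lem:design}(b) yield $D\le Ck^{-1/4}D$. For large $k$ this forces $D=0$. Hence $\delta=0$, and $x$ is the replica of a point of $\mathcal P$ with $|\tau|\le C/k$.

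\emph{Step 4: Efficiency.} Suppose that $x$ is feasible and unblocked by the family, but not Pareto optimal. Choose a Pareto optimum $x'$ that dominates it, with a strict gain for some agent $i$. Every blocker of $x'$ blocks $x$, so Steps 1--3 apply to $x'$. Every balanced coalition can therefore afford its bundles in $x'$. Some $R\in\mathcal R_k$ does not contain $i$, and then $N_k\setminus R$ blocks $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
We begin with Liu's dimension count. The vectors $\delta\in\R^{N_k}$ that sum to zero within each type form a space of dimension $T(k-1)$. Suppose that a family has at most $T(k-1)$ balanced members. On this space, the map $\delta\mapsto(\delta(S))_S$, indexed by those members, either has a nontrivial kernel or is bijective. In both cases some $\delta\ne0$ has $\delta(S)\ge0$ for all of them.

By F1 and the implicit function theorem, for small $\varepsilon>0$ we can solve
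\[
\sum_{t,r}f_t(p,w_t+\varepsilon\delta_{t,r})=k\omega
\]
with $(p,w)$ tending to its equilibrium value as $\varepsilon\to0$. Let $x^\varepsilon$ be the resulting Pareto optimum. Since $\sum_tw_t=p\cdot\omega$, a balanced member $S$ of the family has $\tau(S)=\varepsilon\delta(S)\ge0$, so it does not block.

Let $S$ have class $a\ne0$. At the equilibrium $x$, the function of $q$ in F3 vanishes at the equilibrium price, and its gradient there is $z(S)=-Z_xa\ne0$. It is therefore strictly positive at some nearby $q$. It remains so at $x^\varepsilon$ for small $\varepsilon$, and there are finitely many $S$. Thus no member of the family blocks $x^\varepsilon$.

However, $x^\varepsilon$ violates equal treatment. As in Debreu and Scarf (1963), a coalition with one worst-off agent of each type blocks it by taking the mean bundles of the types. The family is not a covering.
\end{proof}

To prove Theorem~\ref{th:main}, we first describe blocking on $\mathcal P$. Given an equilibrium $x^*$, write $Z^*$ and $Q$ for $Z_{x^*}$ and $Q_{x^*}$. Sequences may run along any subsequence of $k$.

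\begin{lemma}[\textbf{Blocking near an equilibrium}]\label{lem:block}
Let $x^*$ be an equilibrium.
\begin{itemize}
\item[(a)] No balanced coalition blocks a point of $\mathcal P$. If a coalition of class $a$ blocks such a point, so does every larger coalition of that class.
\item[(b)] For $x\in\mathcal P$ near $x^*$ and $0<\|a\|\le k$, the coalition $N_k(a)$ blocks if $\tau\cdot a>C|Z_xa|^2/k$, and only if $\tau\cdot a>c|Z_xa|^2/k$.
\item[(c)] Let $x^k\to x^*$ in $\mathcal P$ with $k\tau(x^k)\to\theta$, and fix $a\ne0$. For large $k$, the coalition $N_k(a)$ blocks $x^k$ if $\theta\cdot a>Q(a)$, and does not if $\theta\cdot a<Q(a)$.
\item[(d)] In the setting of (c), let $Z^*$ be injective, and let a coalition of class $a^k$ block $x^k$. Along a subsequence, $a^k$ equals a fixed $a\ne0$ with $\theta\cdot a\ge Q(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim is F3. For the second, the additional members form a balanced set and can keep their bundles.

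(b) The coalition contains all $k$ agents of some type. Dividing $Z_xa$ among them and using F4 proves the first claim. For the second, put
\[
G(h)=\sum_t(k-a_t)\bigl[m_t(p+h,u_t(x_t))-(p+h)\cdot e_t\bigr].
\]
For small $h$, F1 gives $G(h)\ge-\tau\cdot a-h\cdot Z_xa-Ck|h|^2$. Take $h=-\varepsilon Z_xa/k$ with $\varepsilon$ small and fixed. This $h$ is small, because $|Z_xa|\le Ck$. We obtain $G(h)\ge-\tau\cdot a+\varepsilon|Z_xa|^2/(2k)$, and F3 applies.

(c) Put $\eta=-\Omega^{-1}Z^*a$. Taylor's theorem gives
\[
kG(\eta/k)\to-\theta\cdot a-\eta\cdot Z^*a-\tfrac12\eta\cdot\Omega\eta=Q(a)-\theta\cdot a .
\]
If the limit is positive, use F3. Suppose that it is negative. Give every member her compensated demand at $q=p+\eta/k$, which leaves her utility unchanged. The residual is $s=-\nabla G(\eta/k)$, and $s\to Z^*a+\Omega\eta=0$. Its value is $q\cdot s=-G(\eta/k)\ge c/k$, which exceeds $C|s|^2/k$ for large $k$. Divide $s$ among the $k$ agents of a fully represented type. By F4, they gain strictly.

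(d) By (a) and (b), $c|Z_{x^k}a^k|^2<k\tau\cdot a^k\le C\|a^k\|$. The maps $Z_{x^k}$ converge to an injective map, so $a^k$ is bounded. Now apply (c).
\end{proof}

\begin{lemma}[\textbf{Generic net trades}]\label{lem:generic}
For almost all endowments, all equilibria are regular. Consider a Borel property of $(p,w,Z)$, where $Z:\R^T/\R\one\to p^\perp$ is linear. If it holds for almost every $Z$ at almost every $(p,w)$, then for almost all endowments it holds at every equilibrium.
\end{lemma}

\begin{proof}
We use the equilibrium manifold, as in Debreu (1970) and Balasko (1988). The triples $(p,w,z)$ with $p\in\Delta$, $p\gg0$, $w\gg0$, $p\cdot z_t=0$ and $\sum_tz_t=0$ form a manifold of dimension $TL$. The map $\pi(p,w,z)=(f_t(p,w_t)-z_t)_t$ is $C^1$, and $\pi^{-1}(e)$ is the set of equilibria for the endowments $e$.

A nonzero tangent vector to $\mathcal P$ that annihilates $\tau$ gives, on putting $\dot z=\dot x$, a nonzero vector in $\ker D\pi$. The first claim thus follows from Sard's theorem. The second follows from Fubini's theorem, because a $C^1$ map between manifolds of equal dimension sends null sets to null sets.
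\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i) and (ii)]
\emph{Step 1: Genericity.} If $L\ge T$, almost every $Z$ is injective. For $a\ne\pm b$, the difference
\[
Q(a)-Q(b)=\tfrac12Z(a-b)\cdot\Omega^{-1}Z(a+b)
\]
is a nonzero polynomial in $Z$, as a suitable rank-one map shows. The matrix $\Omega$ depends only on $(p,w)$. Lemma~\ref{lem:generic} therefore gives nondegeneracy for almost all endowments.

In case (i), every equilibrium has $z_1=-z_2\ne0$, so $Z_x$ is injective. Here $\Lambda\cong\Z$, and we put $\mathcal V(E)=\mathcal V_x=\{\pm1\}$. Step~2 does not use regularity and applies to both cases.

\emph{Step 2: The upper bound.} Fix an equilibrium $x^*$, and suppose that $\theta\cdot b\le Q(b)$ for all $b\in\mathcal V_{x^*}$. We claim that $\theta\cdot a<Q(a)$ for every nonzero $a\notin\mathcal V_{x^*}$. There is $b\in a+2\Lambda$ with $Q(b)<Q(a)$. The lattice vectors $a^\pm=(a\pm b)/2$ sum to $a$, and
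\[
Q(a^+)+Q(a^-)=\tfrac12(Q(a)+Q(b))<Q(a).
\]
The claim follows by induction on the value of $Q$. The same decomposition shows that $\mathcal V_{x^*}$ generates $\Lambda$.

Suppose that $\mathcal K_k(\mathcal V(E))$ fails to be a covering for infinitely many $k$. By Proposition~\ref{prop:suff}, it leaves unblocked some noncore $x^k\in\mathcal P$ with $k\tau(x^k)$ bounded. Along a subsequence, $x^k$ tends to an equilibrium $x^*$ and $k\tau(x^k)\to\theta$. Lemma~\ref{lem:block}(c) gives $\theta\cdot b\le Q(b)$ on $\mathcal V_{x^*}$. Lemma~\ref{lem:block}(a) and (d) give a nonzero $a\notin\mathcal V(E)$ with $\theta\cdot a\ge Q(a)$. This contradicts the claim.

\emph{Step 3: The lower bound in (i).} The allocation that gives $\omega$ to type~$1$ lies in $\mathcal P$ and has $\tau_1=p\cdot e_2>0$. For large $k$ it is outside the core, by Proposition~\ref{prop:suff}. By F3, each of its blockers has more agents of type~$2$ than of type~$1$. Exchanging the types shows that a covering needs two unbalanced coalitions. Proposition~\ref{prop:nec} supplies $2k-1$ balanced ones.

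\emph{Step 4: The lower bound in (ii).} Let $a\in\mathcal V_{x^*}$, and let $\theta=\frac12DQ(a)$. Then
\[
Q(b)-\theta\cdot b=\tfrac14\bigl(Q(a-2b)-Q(a)\bigr).
\]
On $\Lambda$ this is zero for $b\in\{0,a\}$ and positive otherwise. Since $Q$ grows quadratically, there is $\sigma_1>1$ such that $\sigma\theta\cdot b<Q(b)$ for all $\sigma\in[0,\sigma_1]$ and $b\notin\{0,a\}$.

By regularity, there is a continuous curve $x^k(\sigma)\in\mathcal P$ near $x^*$ with $\tau=\sigma\theta/k$, for $\sigma\in[0,\sigma_1]$. Let $k$ be large. By Lemma~\ref{lem:block}(d), only coalitions of class $a$ can block a point of this curve, and none does for $\sigma\le1/2$. By Lemma~\ref{lem:block}(c), $N_k(a)$ blocks $x^k(\sigma_1)$. We show that some point of the curve is blocked only by coalitions with the profile of $N_k(a)$.

If the profile $(k-1)\one-a$ blocks no point of the curve, then $x^k(\sigma_1)$ will do, by Lemma~\ref{lem:block}(a). Otherwise let $\sigma_0\ge1/2$ be the infimum of the parameters at which it blocks, and put $x=x^k(\sigma_0)$. Averaging within types and passing to a limit gives bundles $y_t$ with
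\[
u_t(y_t)\ge u_t(x_t),\qquad\sum_t(k-1-a_t)(y_t-e_t)\le0 .
\]
If $y=x$, then $Z_xa\ge0$. This is impossible for large $k$, because $Z^*a$ is nonzero and orthogonal to a positive vector. So $y\ne x$.

The bundles $[(k-1-a_t)y_t+x_t]/(k-a_t)$ are interior and feasible for $N_k(a)$. They are weakly better than $x$ for all types and strictly better for one. After a small redistribution, every member gains strictly. Hence $N_k(a)$ also blocks $x^k(\sigma)$ for some $\sigma<\sigma_0$, where no smaller coalition of its class does.

Every covering therefore contains the profile of $N_k(a)$ for each $a\in\mathcal V(E)$. Proposition~\ref{prop:nec} adds $T(k-1)+1$ balanced coalitions.
\end{proof}

For parts (iii) and (iv), put $n=T-1$, $\ell=L-1$ and $d=n-\ell\ge1$. Identify $\Lambda$ with $\Z^n$ through $a\mapsto(a_t-a_T)_{t<T}$, so that $|a|\le n\|a\|$. Identify $p^\perp$ with $\R^\ell$ through an orthonormal basis that depends continuously on $p$. Then $Z$ is an $\ell\times n$ matrix, almost always of rank $\ell$. Probabilities refer to a matrix with independent standard Gaussian entries.

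Let $\Pi$ be the orthogonal projection onto $\ker Z$, and define
\[
B(K,\rho)=\{y\in\R^n:|y|\le K,\ |Zy|\le\rho\},
\]
\[
W_k(Z)=\max\Bigl\{1,\ \sup_{m\in\Z^n\setminus\{0\}}\frac{\min\{k,1/|\Pi m|\}^{d+1}}{k|m|^\ell}\Bigr\}.
\]
We use Khinchin's flatness theorem (see Barvinok, 2002, Chapter VII). It states that a convex body in $\R^n$ containing no integer point satisfies $\max m\cdot y-\min m\cdot y\le C_n$ for some nonzero $m\in\Z^n$, where $C_n$ depends only on $n$.

\begin{lemma}[\textbf{Enough small net trades}]\label{lem:cover}
\leavevmode
\begin{itemize}
\item[(a)] For $Z$ of rank $\ell$ there is $C_0\ge1$ such that $B(K,\rho)+\Z^n=\R^n$ whenever $0<\rho\le1\le K\le k$ and $K^{d+1}\rho^\ell\ge C_0kW_k(Z)$.
\item[(b)] $\Pr(W_k>y)\le C/y$ for $y\ge1$. Almost surely, $W_k=O((\log k)^{1+\varepsilon})$ for every $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If the translates do not cover, some translate of $B(K,\rho)$ has no integer point. Take $m$ from the flatness theorem. The body contains a ball of radius $c\rho$, and it contains the ball of radius $K$ in $\ker Z$. Hence $|m|\le C/\rho$ and $|\Pi m|\le C/K$. This gives $W_k\ge cK^{d+1}\rho^\ell/k$, a contradiction when $C_0$ is large.

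(b) If $W_k>y$, then some $m\neq0$ has $|m|^\ell<k^d/y$ and $|\Pi m|<(yk|m|^\ell)^{-1/(d+1)}$. The kernel is a uniformly distributed subspace of dimension $d$, so $\Pr(|\Pi m|<s)\le C(s/|m|)^d$. Summing over $m$ gives the bound
\[
C(yk)^{-d/(d+1)}(k^d/y)^{1/(d+1)}=C/y .
\]
Apply the Borel--Cantelli lemma along the powers of two. Other values of $k$ are covered by the inequality $W_k\le2W_{k'}$ for $k\le k'\le2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Let $W_k$ be the maximum of $W_k(Z_x)$ over the equilibria, which are finitely many for almost all endowments. It is measurable, because up to null sets its strict superlevel sets are images of open sets under $\pi$. Its almost sure bound follows from Lemmas~\ref{lem:generic} and~\ref{lem:cover}(b). By the tail bound, every subsequence has a further subsequence along which $W_k(Z)/\log\log k\to0$ for almost every $Z$. Lemma~\ref{lem:generic} transfers this to endowments, which proves convergence in measure. The lower bound in (iii) is Proposition~\ref{prop:nec}.

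For the upper bound, first include the classes of the positive and negative basis vectors. By Proposition~\ref{prop:suff}, an unblocked allocation is then some $x\in\mathcal P$ with $\sigma:=|\tau|\le C_1/k$. It is near an equilibrium $x^*$, and regularity gives $\|Z_x-Z^*\|\le C\sigma$ in operator norm. It suffices to add $O(\log\log k+W_k)$ classes for each $x^*$.

\emph{Step 1: The scales.} Put $\kappa=(d+1)/\ell$ and $\rho(K)=(C_0kW_k)^{1/\ell}K^{-\kappa}$. Let $\eta>0$ be a small constant, to be fixed below. Define $K_j$ by
\[
\rho(K_0)=1,\qquad K_{j+1}^{2+\kappa}=(\eta k)^2K_j^\kappa .
\]
For large $k$ we have $1\le K_0\le\eta k$. Each step multiplies $\log(\eta k/K_j)$ by $\kappa/(2+\kappa)$. The first index $J$ with $K_J\ge\eta k/2$ is therefore $O(\log\log k)$. Write $\rho_j=\rho(K_j)$, and let $B_j=B(K_j,\rho_j)$ be formed with $Z^*$. By Lemma~\ref{lem:cover}(a), $B_j+\Z^n=\R^n$.

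Each $y\in B_j$ thus satisfies $2y=a+y'$ with $y'\in B_j$ and $a\in3B_j\cap\Z^n$. Applying this to a maximizer shows that, for any linear functional, the maximum on $B_j$ is at most the maximum on $3B_j\cap\Z^n$. In particular, the latter set spans $\R^n$.

For each $j\le J$, choose $n$ points of $3B_j\cap\Z^n$ with the largest absolute determinant. Add these classes and their negatives; for small $\eta$ they satisfy $\|a\|\le k$. By Cramer's rule, every point of $3B_j\cap\Z^n$ is a combination of the chosen points with coefficients in $[-1,1]$. If the added coalitions do not block, Lemma~\ref{lem:block}(b) gives
\begin{equation}\label{eq:scale}
\max_{y\in B_j}\tau\cdot y\le C(\rho_j^2+K_j^2\sigma^2)/k .
\end{equation}

\emph{Step 2: Induction over the scales.} The body $B_j$ contains a ball of radius $c\rho_j$. So \eqref{eq:scale} implies
\[
\sigma\le C_2\Bigl(\frac{\rho_j}{k}+\frac{K_j^2\sigma^2}{k\rho_j}\Bigr),
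\]
with $C_2$ independent of $\eta$. Put $C_3=\max\{C_1,2C_2\}$, and fix $\eta$ so small that $C_2C_3\eta^2\le1/2$. We claim that $\sigma\le C_3\rho_j/k$ for all $j\le J$. This holds for $j=0$. If it holds for $j$, then
\[
\frac{C_2K_{j+1}^2\sigma}{k\rho_{j+1}}\le C_2C_3\Bigl(\frac{K_{j+1}}k\Bigr)^2\Bigl(\frac{K_{j+1}}{K_j}\Bigr)^\kappa=C_2C_3\eta^2\le\tfrac12 .
\]
Hence $\sigma\le2C_2\rho_{j+1}/k$, which proves the claim. At $j=J$ we obtain
\begin{equation}\label{eq:last}
\sigma\le C\rho_J/k\le CW_k^{1/\ell}k^{-1-d/\ell},\qquad\max_{y\in B_J}\tau\cdot y\le C\rho_J^2/k .
\end{equation}

\emph{Step 3: The last scale.} For a large constant $M$, add all nonzero classes in $MB_J$ with $\|a\|\le k$. Since $B_J$ contains a fundamental domain for $\Z^n$, their number is at most
\[
\operatorname{vol}((M+1)B_J)=O(K_J^d\rho_J^\ell)=O(W_k).
\]
Any other nonzero class with $\|a\|\le k$ has $s:=\max\{|a|/K_J,|Z^*a|/\rho_J\}>M$. The ratio $|a|/K_J$ is bounded, so for large $M$ we have $|Z^*a|=s\rho_J$. By \eqref{eq:last},
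\[
|Z_xa|\ge s\rho_J-Ck\sigma\ge s\rho_J/2,\qquad\tau\cdot a\le Cs\rho_J^2/k .
\]
For large $M$, Lemma~\ref{lem:block}(a) and (b) show that no coalition of class $a$ blocks. Thus $x$ is in the core.

\emph{Step 4: Distribution.} In each of (i)--(iii), the covering has $o(k)$ unbalanced coalitions, each with at least $k$ members. Assign them to distinct members. Then assign the balanced coalitions one at a time. Each has $Tk-o(k)$ members, while at most $Tk/2+o(k)$ agents can already hold two coalitions. A member with room is therefore always available.
\end{proof}

Part (iv) requires one more estimate. Put $\Gamma=3n(\ell+2)+1$.

\begin{lemma}[\textbf{No double cancellation}]\label{lem:double}
Let $b$ be a bilinear form on $\R^n\times\R^n$. Suppose that $\phi'\cdot a^0=0$ and $b(\phi',a^0)\ne0$ for some $\phi'\in\R^n$ and $a^0\in\Z^n$. For almost every $Z$, with first row $\phi$, the following holds for all large $k$ and all $s\in[\log k,k^{1/(2\Gamma)}]$:
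\[
a\in\Z^n,\quad0<|a|\le nk,\quad|Za|\le sk^{-d/\ell}\quad\Longrightarrow\quad|b(\phi,a)|\ge ks^{-\Gamma}.
\]
\end{lemma}

\begin{proof}
Choose $\phi''$ with $\phi''\cdot a^0\ne0$. The quadratic form
\[
\Psi(a)=(\phi'\cdot a)\,b(\phi'',a)-(\phi''\cdot a)\,b(\phi',a)
\]
has $\Psi(a^0)\ne0$. Let $k$ and $s$ be powers of two with $s\ge\log k$ and $\eta:=s^{-n(\ell+2)}\ge1/k$. Put $\rho=sk^{-d/\ell}$. Call a lattice point with $0<|a|\le nk$ \emph{bad} if $|Za|\le\rho$ and $|b(\phi,a)|\le\eta^3k$.

Each line parallel to $a^0$ has $O(\eta k)$ lattice points with $|\Psi(a)|\le\eta^2k^2$. There are therefore $O(\eta k^n)$ such points in all. Each is bad with probability at most $C(\rho/|a|)^\ell$. The sum of $|a|^{-\ell}$ over any $N$ nonzero lattice points is $O(N^{d/n})$. These points thus contribute at most $Cs^\ell\eta^{d/n}\le Cs^{-2}$.

For any other $a$, condition on the component of $\phi$ orthogonal to $\phi'$ and $\phi''$. On the span of these two vectors, the map $\phi\mapsto(\phi\cdot a,b(\phi,a))$ has determinant $\Psi(a)$ in the basis $\phi',\phi''$. The other rows of $Z$ are independent of $\phi$. So $a$ is bad with probability at most
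\[
C\Bigl(\frac\rho{|a|}\Bigr)^{\ell-1}\frac{\rho\,\eta^3k}{\eta^2k^2}.
\]
These probabilities sum to at most $Cs^\ell\eta\le Cs^{-2}$.

The sum of $s^{-2}$ over all admissible pairs $(k,s)$ is finite. By the Borel--Cantelli lemma, there are almost surely no bad points for large $k$. For general $k$ and $s$, round $k$ and $2^{d/\ell}s$ up to powers of two. The extra unit in $\Gamma$ absorbs the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iv)]
\emph{Step 1: A curve of Pareto optima.} Fix an equilibrium $x^*$ with price $p$. For $\phi\in\one^\perp$, Slutsky's equation shows that the tangent vector to $\mathcal P$ with $p\cdot\dot x_t=\phi_t$ is
\[
\dot x_t(\phi)=\Sigma_t\dot p+\phi_t\gamma_t,\qquad\text{where}\quad\Omega\dot p=\sum_t\phi_t\gamma_t .
\]
It is linear in $\phi$, with coefficients that depend only on $(p,w)$.

For almost every $(p,w)$ we may relabel the types so that $\gamma_1\ne\gamma_2$. Note that $T\ge3$. Take $\phi'=(1,-1,0,\dots,0)$, and let $a^0$ be the class of the third unit vector. Then $\Omega\dot p=\gamma_1-\gamma_2\ne0$, so $\dot p$ is not proportional to $p$ and $\dot x_3(\phi')=\Sigma_3\dot p\ne0$. Hence some coordinate $b(\phi,a)$ of $\sum_ta_t\dot x_t(\phi)$ satisfies the hypothesis of Lemma~\ref{lem:double}. By Lemma~\ref{lem:generic}, we may assume that its conclusion holds for $Z^*$.

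Now let $\phi\neq0$ be the first row of $Z^*$, so that $\phi_t=\xi\cdot z_t^*$ for the first basis vector $\xi$ of $p^\perp$. Along $\dot x(\phi)$, the transfers have derivative $\dot\tau_t=(\xi+\dot p)\cdot z_t^*$. By regularity, $\dot\tau\ne0$. Let $x(\sigma)\in\mathcal P$ be the point near $x^*$ with $\tau=\sigma\dot\tau$. This curve is $C^2$, because the utilities are $C^3$. For $\sigma>0$ it follows that
\begin{equation}\label{eq:curve}
|\tau\cdot a|\le C\sigma|Z^*a|,\qquad Z_{x(\sigma)}a=Z^*a+\sigma\sum_ta_t\dot x_t(\phi)+O(\sigma^2|a|).
\end{equation}
We consider $\sigma=sk^{-1-d/\ell}$ with $(\log k)^2\le s\le k^{1/(3\Gamma)}$. In this range $k\sigma\le1$. Core allocations near $x^*$ obey \eqref{eq:last}, and $W_k=O((\log k)^{3/2})$. All these points are therefore outside the core for large $k$.

\emph{Step 2: Each coalition blocks on a short range.} Suppose that a coalition of class $a$ blocks $x=x(\sigma)$. Then $a\ne0$, and Lemma~\ref{lem:block} and \eqref{eq:curve} give $|Z_xa|^2\le Ck\sigma|Z^*a|$. Together with $|Z_xa-Z^*a|\le Ck\sigma$, this implies
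\[
|Z^*a|\le Ck\sigma=Csk^{-d/\ell}.
\]
The expansion in \eqref{eq:curve} then yields
\[
|b(\phi,a)|\le\frac{|Z_xa|+|Z^*a|}{\sigma}+Ck\sigma\le Ck\sqrt{\frac{|Z^*a|}{k\sigma}}+C .
\]

Let the same coalition block at $s_1<s_2$. Blocking at $s_1$ gives $|Z^*a|\le Cs_1k^{-d/\ell}$. Lemma~\ref{lem:double} then gives $|b(\phi,a)|\ge cks_1^{-\Gamma}\ge ck^{2/3}$. Blocking at $s_2$ gives $|b(\phi,a)|\le Ck\sqrt{s_1/s_2}+C$. For large $k$, these imply
\[
s_2\le Cs_1^{2\Gamma+1}<s_1^{2\Gamma+2}.
\]

The values $s=(\log k)^{2(2\Gamma+2)^j}$, $j=0,1,\dots$, therefore require different unbalanced coalitions. At least $c\log\log k$ of these values lie in the range considered. Proposition~\ref{prop:nec} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kink}]
The function $v$ is concave and superadditive, and strictly superadditive on nonproportional pairs. We use Liu's blocking criterion: a coalition $S$ with profile $\nu$ blocks $x$ if and only if $v(\nu)>\sum_{i\in S}v(x_i)$. It holds for any number of goods. Superadditivity gives necessity, and dividing $\nu$ in suitable proportions gives sufficiency.

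(i) Take the chain on $\{1\},\dots,\{k\}$ and the $k-1$ unmarked rows. This time we use these $T(k-1)+1$ sets themselves as coalitions. By \eqref{eq:chain}, a strictly positive combination of their indicators equals $1_{N_k}$.

Suppose that none of them blocks a feasible $x$. Then the numbers $\tau_i=v(x_i)-1/T$ satisfy $\tau(R)\ge0$ on each of these sets. Superadditivity gives $\tau(N_k)\le0$, so equality holds throughout. It follows that all bundles are multiples of $\one$, that they exhaust resources, and that $\tau(R)=0$ on each set. By \eqref{eq:chain}, $\tau$ also sums to zero on the marked row. The sets $X_t(\{r\},\{r+1\})$ then give equal treatment. So each type $t$ receives $\alpha_t\one$, where $\alpha\cdot\one=1$. This allocation is in the core exactly when $\alpha\in\mathcal C_k$.

A supergradient $\alpha^0$ of $v$ at $\one$ satisfies $\alpha^0\cdot\one=1$. For every unbalanced $\nu$ it also satisfies
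\[
\alpha^0\cdot\nu\ge v(\nu+\one)-1>v(\nu).
\]
Thus $\mathcal C_k$ has dimension $T-1$. It lies in $\R^T_{++}$, because $\alpha_t\ge v(e_t)>0$. One unbalanced coalition per facet is therefore both necessary and sufficient to exclude the feasible $\alpha\notin\mathcal C_k$.

If a family has at most $T(k-1)$ balanced members, take $\delta$ as in the proof of Proposition~\ref{prop:nec}. For small $\varepsilon>0$, no member blocks the allocation $(\alpha^0_t+\varepsilon\delta_{t,r})\one$. Yet the worst-off agents of the $T$ types block it. This proves the formula. Finally, only a largest profile in each class can define a facet, because $v(\nu+\one)\ge v(\nu)+1$. Hence $F_k\le(k+1)^T-k^T$.

(ii) Let $\bar y$ be the mean of the coordinates of $y$, and let $\hat y=y-\bar y\one$. Put $\psi(s)=\int_0^se^{-1/r}\,dr$, which is increasing and strictly convex. Define $v(0)=0$ and
\[
v(y)=\bar y-\beta\bigl[\,|\hat y|+\bar y\,\psi(|\hat y|/\bar y)\bigr].
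\]
The bracket is convex, homogeneous of degree one, and Lipschitz on $\R^T_+$. It is strictly convex on every segment that does not lie on a ray from the origin. For small $\beta>0$, the utility $u=\sqrt v$ therefore defines a Shapley economy.

For $\xi\in\one^\perp$ with $|\xi|\le2$, give type $t$ the bundle $(1/T+\beta\xi_t)\one$. This allocation is feasible when $\beta$ is small. A coalition with profile $\nu$ and class $a$ blocks it if and only if
\begin{equation}\label{eq:kink}
\xi\cdot\hat a>|\hat a|+\bar\nu\,\psi(|\hat a|/\bar\nu).
\end{equation}

Put $K=k/(12\sqrt T\log k)$. For each primitive $a\in\Lambda$ with $\|a\|\le K$, let $\xi^a=(1+k^{-5})\hat a/|\hat a|$. The coalition $N_k(a)$ has $\bar\nu\ge k/2$ and $|\hat a|\le\sqrt TK$. Since $\psi(s)\le se^{-1/s}$, the last term of \eqref{eq:kink} is at most $k^{-6}|\hat a|$. So $N_k(a)$ blocks the allocation given by $\xi^a$.

By \eqref{eq:kink}, the class $b$ of any blocker of this allocation has $\xi^a\cdot\hat b>|\hat b|$. The angle between $\hat b$ and $\hat a$ is thus $O(k^{-5/2})$. On the other hand, distinct primitive vectors of norm at most $K$ make an angle of at least $c/K^2$, because nondegenerate lattice parallelograms have area bounded below. For large $k$, no coalition therefore blocks two of these allocations. Since $\Lambda$ has rank $T-1\ge2$, it has at least $cK^{T-1}$ primitive vectors with $\|a\|\le K$. A covering needs a separate coalition for each of them.
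\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aumann, R. J. (1979). On the rate of convergence of the core. \emph{International Economic Review} 20, 349--357.
\item Balasko, Y. (1988). \emph{Foundations of the Theory of General Equilibrium}. Academic Press.
\item Barman, S., and F. Echenique (2023). The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. \emph{Mathematics of Operations Research} 48, 313--331.
\item Barvinok, A. (2002). \emph{A Course in Convexity}. American Mathematical Society.
\item Cheng, H.-C. (1981). What is the normal rate of convergence of the core? (Part I). \emph{Econometrica} 49, 73--83.
\item Conway, J. H., and N. J. A. Sloane (1999). \emph{Sphere Packings, Lattices and Groups}, 3rd ed. Springer.
\item Debreu, G. (1970). Economies with a finite set of equilibria. \emph{Econometrica} 38, 387--392.
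\item Debreu, G. (1975). The rate of convergence of the core of an economy. \emph{Journal of Mathematical Economics} 2, 1--7.
\item Debreu, G., and H. Scarf (1963). A limit theorem on the core of an economy. \emph{International Economic Review} 4, 235--246.
\item Edgeworth, F. Y. (1881). \emph{Mathematical Psychics}. Kegan Paul.
\item Grabisch, M., and H. R. Tiwary (2026). Polyhedral methods for cooperative games: Small lifts and hard faces. arXiv:2609.24593.
\item Granot, D., F. Granot, and W. R. Zhu (1998). Characterization sets for the nucleolus. \emph{International Journal of Game Theory} 27, 359--374.
\item Liu, S. (2018). How much must individuals know? Local knowledge and the scale of markets. arXiv:1802.04595. (First posted in 2018; we refer to the version with this title.)
\item Mas-Colell, A. (1979). A refinement of the core equivalence theorem. \emph{Economics Letters} 3, 307--310.
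\item Mas-Colell, A. (1985). \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press.
\item Shapley, L. S. (1975). An example of a slow-converging core. \emph{International Economic Review} 16, 345--351.
\item Voronoi, G. (1908). Nouvelles applications des param\`etres continus \`a la th\'eorie des formes quadratiques. Deuxi\`eme m\'emoire. \emph{Journal f\"ur die reine und angewandte Mathematik} 134, 198--287.
\end{list}

\end{document}
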